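\documentclass[amsmath,amssymb,aps,physrev,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Pass}{\mathsf{Pass}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Causal Networks and a Coding Theorem for Freedom of Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bell test can be run without trusting its settings if it is placed in a network where an auxiliary observer monitors them. Existing arguments need a nearly perfect monitor. Here we determine what an arbitrary monitor can certify. Let $X,Y$ be the raw settings and $R$ the record of the monitor. With many samples per run, nonclassicality can be certified under unrestricted measurement dependence if and only if $I(X:R)>0$ and $I(Y:R)>0$. The smaller of these two numbers is a capacity: it is exactly the dependence between the sources, per sample, that a classical model can be forced to use. If one counts the bits of a cause common to all sources instead, the answer is the smaller of two Wyner common informations. Every Bell-nonlocal correlation attains both limits, and no no-signalling correlation exceeds them. The theorem extends to any number of parties and has a one-shot form that is tight up to an additive constant. It implies that a triangle of isotropic sources, emitting many pairs per run, is nonclassical precisely when the pairs are entangled. We also find the exact criterion for a monitor used once per run, and show that weak monitors can replace the free inputs of any classical or quantum network.
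\end{abstract}

\maketitle

\section{Introduction}

Bell's theorem \cite{Bell} assumes that the measurement settings are independent of the hidden variable. Very little dependence is needed to defeat it \cite{Hall,BarrettGisin}: about $0.046$ bits account for the largest quantum violation of the CHSH inequality \cite{HallBranciard}. Drawing the settings from starlight \cite{cosmic} makes independence plausible, but an ordinary Bell experiment cannot check it.

A network can. Fritz \cite{Fritz} noticed that if a third observer, who has no access to the hidden variable $\Lambda$, holds perfect copies of the settings, then $\Lambda$ cannot have influenced them. Chaves \emph{et al.}\ \cite{Chaves} made this quantitative. They distinguished two kinds of measurement dependence. In the first, the sources that feed the setting generators are themselves correlated with $\Lambda$. In the second, the sources are independent but $\Lambda$ tampers with the settings inside the laboratories. Excluding the first kind by assumption, they bounded the second by the data, for example through $I(X,Y:\Lambda)\le H(X,Y|R)$, where $R$ is the record of the third observer.

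This works only if $R$ almost determines the settings. With one noisy entangled pair per source, the inequalities of Ref.~\cite{Chaves} need a visibility of about $0.994$. Inflation \cite{Chaves,Polino} and, most recently, linear programming \cite{Moreno} have brought the requirement down to between $0.90$ and $0.93$, depending on the noise model. A weak monitor, such as a second telescope pointed at the same star, is far outside this range. Taking more samples does not obviously help, because local processing cannot turn weakly correlated samples into strongly correlated unbiased bits \cite{Witsenhausen}.

Dependence of the first kind was studied by \v{S}upi\'c, Bancal and Brunner \cite{Supic}. They used a perfect monitor and a pointwise lower bound on the joint distribution of the sources, and they proposed measuring source correlations by mutual information as a further problem. In the presence of noise their approach needs a finite degree of independence \cite{Meskine}. Source independence can also be dropped altogether, at the price of reintroducing free choices \cite{Plavala}.

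These works leave the basic question open: given a monitor, how much can the best possible experiment certify? We answer it for both kinds of measurement dependence at once. The second kind is left unrestricted, and we ask how much of the first kind a classical explanation needs. For two parties and $k$ samples per run, the answer is
\begin{equation}\label{eq:intro}
k\,\min\{I(X:R),\,I(Y:R)\}+O(\sqrt k)\quad\text{bits}.
\end{equation}
This is the cost of the crudest attack, which hands one party's entire setting to $\Lambda$. We construct experiments against which no attack is asymptotically cheaper. They use $O(k)$ copies of any correlation that violates a Bell inequality, however slightly. Thus the relevant property of a monitor is the information it has about the settings, and the information it lacks may be arbitrarily larger.

Our experiments hash the raw settings in many ways and run one small Bell test for each hash. This idea comes from randomness amplification \cite{CSW,Bouda}, where the entropy of the input is assumed. Here it must be certified, the sources may be correlated, and the optimal rate requires a stronger property of the hash functions than randomness extraction.

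Section~\ref{sec:setup} defines the problem and Sec.~\ref{sec:code} the experiments. Section~\ref{sec:main} proves the coding theorem and applies it to the noisy triangle. Section~\ref{sec:single} treats monitors used once per run, Sec.~\ref{sec:networks} treats general networks and quantum models, and Sec.~\ref{sec:discussion} discusses the scope of the results.

\section{Freedom of choice with an imperfect monitor}\label{sec:setup}

\subsection{Models with both kinds of measurement dependence}

Consider $n\ge2$ parties. Party $i$ announces $\alpha_i=(X_i,A_i)$, consisting of a setting $X_i\in[m]=\{1,\dots,m\}$, $m\geq2$, and an outcome $A_i$. A source $\Lambda$ reaches all $n$ parties. A source $U_i$ reaches party $i$ and an auxiliary observer, who announces $R$. This is the ``2's \& $n$'' network of Ref.~\cite{Chaves}, and for $n=2$ it is the triangle. In that case we write $X,Y,A,B$ for $X_1,X_2,A_1,A_2$.

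All observed variables have finite alphabets. A symbol without a party index denotes the whole tuple, and $x_{-i}$ is $x$ with its $i$th entry removed. We use $\log$ for the binary logarithm and total variation for the distance between distributions.

A \emph{model} for a distribution $p$ is a decomposition
\begin{equation}\label{eq:model}
p(\alpha,r)=\sum_{\lambda,u}p(\lambda,u)\,p(r|u)\prod_{i=1}^n p(\alpha_i|u_i,\lambda).
\end{equation}
The settings may depend on $\lambda$ in any way, so the second kind of measurement dependence is unrestricted. The first kind is present when $p(\lambda,u)$ does not factorize. We call $p$ \emph{classical} if it has a model in which $\Lambda,U_1,\dots,U_n$ are mutually independent.

A \emph{monitor} is a distribution $q(x,r)$. An \emph{experiment over $q$} is a distribution
\begin{equation}
(qQ)(a,x,r)=q(x,r)\,Q(a|x),
\end{equation}
where $Q$ is no-signalling, meaning that the marginal of $A_{-i}$ does not depend on $x_i$. It describes parties who obtain their settings from the sources $U_i$ and then measure the systems sent by $\Lambda$. If $q$ is generated by independent sources $U_i$ and $Q$ is quantum, then $qQ$ is a quantum distribution of the network. Only the honest experiment is required to have this form. The models that try to explain it are those of Eq.~\eqref{eq:model}.

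\subsection{Quantifying source dependence}

We define the \emph{source dependence} of a model by
\begin{equation}\label{eq:D}
\D\coloneqq I(U:\Lambda)+\TC(U|\Lambda),\qquad
\TC(U|\Lambda)\coloneqq\sum_iH(U_i|\Lambda)-H(U|\Lambda).
\end{equation}
The first term is the usual measure of measurement dependence, applied to the sources of the settings. The second accounts for correlations among those sources. It is the average relative entropy between $p(u|\lambda)$ and the product of its marginals, which also defines it for continuous variables. Hence $\D=0$ exactly when all sources are independent. For $n=2$, $\D$ is the dual total correlation \cite{Han} and is symmetric in the three sources.

Let $\D_\varepsilon(p)$ be the infimum of $\D$ over models whose distribution lies within distance $\varepsilon$ of $p$, and put $\D(p)=\D_0(p)$.

A second measure counts the bits of a superdeterministic variable $G$ that is distributed to all sources, which are independent given $G$. Let $\W_\varepsilon(p)$ be the least value of $\log|G|$ for which $p$ lies within distance $\varepsilon$ of a mixture of $|G|$ classical distributions.

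\section{Coded Bell tests}\label{sec:code}

Fix a bipartite no-signalling box $P(a,b|s,t)$ that violates a Bell inequality. After duplicating settings and adding unused outcomes, we may take all four alphabets to be $[\ell]$. There are then $\delta>0$ and a function $V:[\ell]^4\to[-\frac12,\frac12]$ such that
\begin{align}
\sum_{a,b}P(a,b|s,t)\,V(a,b,s,t)&=0&&\text{for all }s,t,\label{eq:Vq}\\
\frac1{\ell^2}\sum_{s,t}V(a(s),b(t),s,t)&\le-3\delta&&\text{for all functions }a,b.\label{eq:Vc}
\end{align}
To obtain $V$, take the coefficients of a violated inequality, subtract their conditional mean under $P$ for each $(s,t)$, and rescale.

A \emph{code} is a list of functions $f_j,g_j:[m]\to[\ell]$, $j=1,\dots,N$. Alice and Bob share $N$ independent copies of $P$. Given settings $x$ and $y$, they feed $f_j(x)$ and $g_j(y)$ into the $j$th copy and announce all the outcomes. They \emph{pass} if
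\begin{equation}\label{eq:pass}
\frac1N\sum_{j=1}^NV\big(a_j,b_j,f_j(x),g_j(y)\big)\ge-\delta .
\end{equation}
By Eq.~\eqref{eq:Vq} and Hoeffding's inequality, they fail with probability at most $e^{-2\delta^2N}$, whatever $x$ and $y$ are.

A deterministic local strategy is a pair of tables $a,b:[m]\to[\ell]^N$. Each outcome may depend on the whole local setting. The \emph{passing graph} of the strategy is the bipartite graph that joins $x$ to $y$ when Eq.~\eqref{eq:pass} holds. A good code makes all passing graphs sparse at every scale.

\begin{lemma}\label{lem:code}
There are constants $\gamma\ge1$ and $N_0\ge\delta^{-2}$, depending only on $\ell$ and $\delta$, with the following property. For every $m\ge2$ there is a code of length $N=\lceil N_0\ln m\rceil$ such that, in the passing graph of every deterministic local strategy, any $v$ vertices span at most $\gamma v$ edges.
\end{lemma}

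The proof, by random coding, is in Appendix~\ref{app:code}.

For $n$ parties, every pair runs this test on its own $N$ copies of $P$. We call the resulting no-signalling box $Q_m$. It is quantum whenever $P$ is, and it does not depend on the monitor. Let $\Pass$ be the event that all pairs pass. Under $Q_m$,
\begin{equation}\label{eq:complete}
\Pr(\Pass\,|\,x)\ge1-n^2/m^2\qquad\text{for every }x.
\end{equation}

\section{Bounding the source dependence}\label{sec:main}

We first show that a model can pass only if $\Lambda$ essentially knows all the settings but one, or else pays for the missing information with correlations among the $U_i$. Put
\begin{equation}
M=n(2n\gamma)^{n-1},\qquad c_0=\log[(n+1)(M+1)].
\end{equation}
Neither constant depends on $m$.

\begin{lemma}\label{lem:knowledge}
Take any model with the alphabets of $Q_m$ and any event $F\subseteq\Pass$, possibly defined using extra randomness. There is a random index $J\in[n]$ such that the variable $Z$, equal to $(J,X_{-J})$ on $F$ and to a fixed symbol $\perp$ otherwise, satisfies
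\begin{equation}
H(Z|\Lambda)\le\TC(U|\Lambda)+c_0 .
\end{equation}
\end{lemma}

\begin{proof}
Condition throughout on $\Lambda=\lambda$, and let $\mu_i$ be the distribution of $X_i$. Let $J$ be the first index minimizing $\mu_i(X_i)$, and set
\[
L=\sum_{i\ne J}\log\frac1{\mu_i(X_i)}\ge0 .
\]
Apply Gibbs' inequality with the distribution that gives weight $1/(n+1)$ to $\perp$ and weight $\prod_{i'\ne i}\mu_{i'}(x_{i'})/(n+1)$ to $(i,x_{-i})$. Since $F\subseteq\Pass$,
\begin{equation}\label{eq:gibbs}
H(Z|\lambda)\le\log(n+1)+\E[\ind_{\Pass}L\,|\,\lambda].
\end{equation}

Let $\E'$ denote expectation under the product distribution $\prod_ip(\alpha_i|\lambda)$. The variational formula for relative entropy gives
\begin{equation}\label{eq:DV}
\E[\ind_{\Pass}L\,|\,\lambda]\le\TC(\alpha|\lambda)+\log\E'\,2^{\ind_{\Pass}L}
\le\TC(U|\lambda)+\log\big(1+\E'[\ind_{\Pass}2^L]\big).
\end{equation}
The second step uses data processing, as the $\alpha_i$ are obtained from the $U_i$ through independent channels.

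Under the product distribution, each party can sample an outcome for every setting in advance. This produces deterministic tables that are independent of the actual settings. For fixed tables, the expectation of $\ind_{\Pass}2^L$ is
\begin{equation}\label{eq:cliques}
\sum_{x\text{ passing}}\ \min_i\mu_i(x_i).
\end{equation}
Form the union of the $\binom n2$ passing graphs on the vertices $(i,x_i)$. Each vertex belongs to $n-1$ of these graphs, so by Lemma~\ref{lem:code} any $v$ vertices span at most $n\gamma v$ edges. Every nonempty subgraph therefore has a vertex of degree at most $2n\gamma$. Removing such vertices one at a time orders the vertices so that each has at most $2n\gamma$ later neighbours.

A passing tuple $x$ is a clique of size $n$. Charge it to its earliest vertex $(i,x_i)$. That vertex is charged at most $(2n\gamma)^{n-1}$ times, and each of the corresponding terms in Eq.~\eqref{eq:cliques} is at most $\mu_i(x_i)$. The sum is thus at most $M$. Insert this in Eqs.~\eqref{eq:gibbs} and \eqref{eq:DV} and average over $\lambda$.
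\end{proof}

The monitor limits what $\Lambda$ can know. On the support of $q$, define
\begin{equation}
\iota_i(x,r)=\log\frac{q(r|x_{-i})}{q(r)},\qquad
\iota=\max\Big\{0,\min_i\iota_i\Big\},\qquad
\Phi(q)=\E_q\,\iota .
\end{equation}
The mean of $\iota_i$ is $I(X_{-i}:R)$.

\begin{prop}\label{prop:ineq}
Let $p_0$ be any distribution with the alphabets of $Q_m$, and compute $\iota$ from its marginal $q(x,r)$. If $p$ has a model with source dependence $\D$, then
\begin{equation}\label{eq:ineq}
\sum_{(\alpha,r)\in\Pass}\min\{p(\alpha,r),p_0(\alpha,r)\}\;\iota(x,r)\le\D+c_0+1 .
\end{equation}
\end{prop}

With $p_0=p$, this is the non-linear Bell inequality $\E[\ind_{\Pass}\,\iota]\le\D+c_0+1$, whose left side involves only observed quantities.

\begin{proof}
Let $p'=\min\{p,p_0\}$ on $\Pass\cap\{\iota>0\}$ and $p'=0$ elsewhere. Run the model and, given its output, declare that $F$ occurs with probability $p'(\alpha,r)/p(\alpha,r)$. Put $\theta=\Pr(F)$ and take $Z$ from Lemma~\ref{lem:knowledge}. Since $\Lambda-U-R$ is a Markov chain,
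\[
I(Z:R)\le I(\Lambda:R)+H(Z|\Lambda)\le\D+c_0 .
\]
On the other hand, $I(Z:R)\ge\E\log[\pi(R|Z)/p(R)]$ for every channel $\pi$. Choose $\pi(r|i,x_{-i})=q(r|x_{-i})$ and $\pi(r|\!\perp)=p(r)$. Then
\[
I(Z:R)\ge\E[\ind_F\,\iota_J]+\sum_rp'(r)\log\frac{q(r)}{p(r)} .
\]
On $F$ we have $\iota_J\ge\iota$, so the first term is at least the left side of Eq.~\eqref{eq:ineq}. Since $q(r)\ge p'(r)$, the log-sum inequality bounds the second term below by $\theta\log\theta\ge-1$.
\end{proof}

For the opposite direction we use the familiar fact that a no-signalling box can be simulated locally if the hidden variable knows all the settings but one \cite{BarrettGisin,Thinh}.

\begin{lemma}\label{lem:sim}
Every experiment over $q$ has a model with $\D=\min_iI(X_{-i}:R)$, and a model with $\D\le\Phi(q)+2\log n$.
\end{lemma}

\begin{proof}
Sample $(\alpha,r)$ from $p=qQ$, and let $J\in[n]$ be a function of $(x,r)$. Set $\Lambda=(J,\alpha_{-J})$, $U_J=(J,r)$, and $U_i=J$ for $i\ne J$. The parties other than $J$ read their announcements from $\Lambda$, and the auxiliary observer reads $r$ from $U_J$. Party $J$ samples $\alpha_J$ from its conditional distribution given $(J,\alpha_{-J},r)$. This reproduces $p$.

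Given $\Lambda$, only $U_J$ is random, so $\D=I(J,\alpha_{-J}:J,R)$. No-signalling gives $p(\alpha_{-i}|r)/p(\alpha_{-i})=2^{\iota_i}$. For constant $J=i$ it follows that $\D=I(X_{-i}:R)$.

Now let $J$ minimize $\iota_i(x,r)$. For any distribution $\nu$,
\[
\D\le\log n+I(J,\alpha_{-J}:R)\le\log n+\E\log\frac{p(J,\alpha_{-J}|R)}{\nu(J,\alpha_{-J})} .
\]
Take $\nu(i,\alpha_{-i})=p(\alpha_{-i})/n$ and use $p(J=i,\alpha_{-i}|r)\le p(\alpha_{-i}|r)$. This yields $\D\le2\log n+\E\,\iota_J\le2\log n+\Phi(q)$.
\end{proof}

The two bounds agree up to a constant.

\begin{thm}[One-shot coding theorem]\label{thm:oneshot}
For every nonlocal box $P$ and every $n\geq2$ there is a constant $c$ such that, for all $m$ and all monitors $q$ with settings in $[m]$,
\begin{equation}
\Phi(q)-c\;\le\;\D(qQ_m)\;\le\;\sup_Q\D(qQ)\;\le\;\Phi(q)+2\log n .
\end{equation}
The supremum is over all no-signalling boxes, whereas $Q_m$ consists of $O(\log m)$ copies of $P$.
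\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{lem:sim}. Proposition~\ref{prop:ineq} with $p=p_0=qQ_m$, together with Eq.~\eqref{eq:complete}, gives $\D(qQ_m)\ge(1-n^2/m^2)\Phi(q)-c_0-1$. Because $\iota\le-\log q(x_{-1})$, we have $\Phi(q)\le n\log m$. Hence $c=c_0+1+n^3$ suffices.
\end{proof}

\subsection{The capacity of a monitor}

Suppose now that each run uses $k$ independent samples of $q$. The setting of a party is then its string of $k$ samples. Define
\begin{equation}
C(q)=\min_iI(X_{-i}:R),\qquad W(q)=\min_iC_{\rm W}(X_{-i};R).
\end{equation}
Here $C_{\rm W}(S;R)$ is Wyner's common information \cite{Wyner}, the minimum of $I(S,R:\Omega)$ over variables $\Omega$ given which $S$ and $R$ are independent.

\begin{thm}[Coding theorem for freedom of choice]\label{thm:capacity}
Let $q$ be any monitor and $P$ any nonlocal box. The experiments $p_k=q^{\otimes k}Q_{m^k}$, which use $O(k)$ copies of $P$, satisfy
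\begin{align}
\lim_{k\to\infty}\frac1k\D_\varepsilon(p_k)&=(1-\varepsilon)\,C(q),&&0\le\varepsilon<1,\label{eq:capD}\\
\lim_{k\to\infty}\frac1k\W_\varepsilon(p_k)&=W(q),&&0<\varepsilon<1.\label{eq:capW}
\end{align}
For every other sequence of experiments over $q^{\otimes k}$, the corresponding upper limits are at most these values.
\end{thm}

\begin{proof}
For $q^{\otimes k}$, each $\iota_i$ is a sum of $k$ independent, identically distributed bounded terms of mean $I(X_{-i}:R)$. Fix $\eta>0$. By the law of large numbers and Eq.~\eqref{eq:complete}, the event $\Pass\cap\{\iota\ge k(C(q)-\eta)\}$ has probability $1-o(1)$ under $p_k$. If $p$ is within distance $\varepsilon$ of $p_k$, then $\min\{p,p_k\}$ gives this event mass at least $1-\varepsilon-o(1)$. Proposition~\ref{prop:ineq} and $\eta\to0$ give the lower bound in Eq.~\eqref{eq:capD}.

Conversely, every experiment over $q^{\otimes k}$ has a model with $\D=kC(q)$, by Lemma~\ref{lem:sim}. Give all sources a common bit that selects this model with probability $1-\varepsilon$, and constant sources and outputs otherwise. The error is at most $\varepsilon$, and $\D\le1+(1-\varepsilon)kC(q)$.

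The statements about $\W_\varepsilon$ are proved in Appendix~\ref{app:wyner}.
\end{proof}

Each $\iota_i$ has standard deviation $O(\sqrt k)$, so $\Phi(q^{\otimes k})=kC(q)+O(\sqrt k)$. Theorem~\ref{thm:oneshot} then gives Eq.~\eqref{eq:intro}.

A linear number of boxes is necessary in general. Suppose that $n=2$, that $X$ and $Y$ are independent, and that $A\in[\ell]^N$. The model with $U_1=\alpha_1$, $U_2=\alpha_2$ and constant $\Lambda$ then has $\D=I(\alpha_1:\alpha_2)\le I(X:Y,B)+H(A)\le N\log\ell$.

For independent sources, the case considered in Refs.~\cite{Fritz,Chaves,Polino,Moreno}, we obtain a dichotomy.

\begin{cor}\label{cor:dichotomy}
In the triangle network, if $I(X:R)=0$ or $I(Y:R)=0$, then every experiment over $q^{\otimes k}$ is classical, for every $k$. Otherwise the distance from $p_k$ to the set of classical distributions tends to $1$.
\end{cor}

\begin{proof}
In the first case Lemma~\ref{lem:sim} gives a model with $\D=0$. In the second, Eq.~\eqref{eq:capD} shows that for each $\varepsilon<1$ we have $\D_\varepsilon(p_k)>0$ for all large $k$.
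\end{proof}

\subsection{Example: The noisy triangle}

Let all three sources emit copies of the isotropic state $\rho_v=v|\phi_d\rangle\langle\phi_d|+(1-v)\openone/d^2$, where $|\phi_d\rangle=d^{-1/2}\sum_s|ss\rangle$ and $0\le v\le1$. For $d=2$ this is the noise model of Ref.~\cite{Chaves}.

\begin{cor}\label{cor:werner}
A triangle whose sources each emit finitely many copies of $\rho_v$ per run can produce a nonclassical distribution if and only if $v>1/(d+1)$, that is, if and only if $\rho_v$ is entangled. In that case the source dependence needed for a classical explanation can be made to grow linearly with the number of copies.
\end{cor}

\begin{proof}
For $v\le1/(d+1)$ the state is separable \cite{Horodecki}. Each source can then be replaced by the classical label of a product state, so every distribution is classical.

For $v>1/(d+1)$ we have $\langle\phi_d|\rho_v|\phi_d\rangle>1/d$. Every state on $\mathbb C^d\otimes\mathbb C^d$ with this property has a tensor power that violates a Bell inequality \cite{Cavalcanti,Palazuelos}. This supplies a box $P$ for Alice and Bob. Measuring the other two sources in the computational basis supplies a monitor with $C(q)>0$. Apply Theorem~\ref{thm:capacity}.
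\end{proof}

For qubits the threshold is $v=1/3$. With $h$ the binary entropy, and using Wyner's formula for the binary symmetric source \cite{Wyner}, the two capacities are
\begin{equation}
C=1-h\Big(\frac{1-v}2\Big),\qquad
W=1+h\Big(\frac{1-v}2\Big)-2h\Big(\frac{1-\sqrt v}2\Big).
\end{equation}
For $v>1/\sqrt2$ the box $P$ can be a CHSH test on a single pair. The two auxiliary sources need no entanglement at all, and any positive visibility suffices for them. Note that Corollary~\ref{cor:werner} concerns the same sources as the thresholds quoted in the Introduction, but allows more than one pair per run.

\section{Monitors used once per run}\label{sec:single}

Because of its additive constant, Theorem~\ref{thm:oneshot} does not decide whether a single sample of a given monitor certifies anything. For the triangle this question also has an exact answer.

Call $q(x,y,r)$ \emph{one-sided} if it has a model with independent sources in which each value of $\Lambda$ fixes at least one of the two settings. Equivalently,
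\begin{equation}\label{eq:onesided}
q(x,y,r)=\sum_{\varphi,\psi}p(\varphi)p(\psi)\,p(r|\varphi,\psi)\big[w(y)\,\delta_{x,\varphi(y)}+w'(x)\,\delta_{y,\psi(x)}\big],
\end{equation}
where $\varphi,\psi$ range over the functions $[m]\to[m]$, and $w,w'\ge0$ satisfy $\sum_yw(y)+\sum_xw'(x)=1$.

Indeed, Eq.~\eqref{eq:onesided} is such a model, with $U_1=\varphi$ and $U_2=\psi$. Conversely, given such a model, group the values of $\Lambda$ by the setting that they fix and by its value, breaking ties arbitrarily. Averaged over the group that fixes $Y=y$, Alice's response is a channel from $U_1$ to $X$. Sampling this channel once for each $y$ produces $\varphi$, and $\psi$ is obtained from $U_2$ in the same way. Equation~\eqref{eq:onesided} shows that the one-sided monitors form a compact set.

\begin{thm}\label{thm:single}
If $q$ is one-sided, then every experiment over $q$ is classical. Otherwise there is a quantum box $Q$ for which $qQ$ is nonclassical.
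\end{thm}

\begin{proof}
Suppose that $q$ is one-sided. When $\Lambda$ fixes $Y=y$, let it also carry an outcome $b$ drawn from $Q(b|y)$, and let Alice draw $a$ from $Q(a|x,y,b)$. Proceed symmetrically when it fixes $X$. This is a model for $qQ$ with independent sources.

For the converse we use Hardy's box \cite{Hardy}. Its use against measurement dependence goes back to Ref.~\cite{Putz}, and many copies of it are used in Refs.~\cite{Mansfield,Vieira}. It is a quantum box with binary inputs and outputs such that $P(00|00)>0$, while the three events $(01|01)$, $(10|10)$ and $(00|11)$ never occur. No deterministic local strategy produces $(00|00)$ and avoids these three events.

For each pair $(x_0,y_0)$, give the parties a block of $N$ Hardy boxes, all used with inputs $\ind_{x\ne x_0}$ and $\ind_{y\ne y_0}$. Call a run successful if no box shows a forbidden event and some box in the block labelled by the actual settings outputs $00$. The quantum failure probability is $\varepsilon_N=(1-P(00|00))^N$. A deterministic local strategy must fail on some corner of every rectangle $\{x_0,x_1\}\times\{y_0,y_1\}$ with $x_0\ne x_1$ and $y_0\ne y_1$, as one sees from the block $(x_0,y_0)$.

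Suppose this experiment is classical. Given $\lambda$, the two settings are independent, and the outcomes can be generated from tables sampled in advance. Let $1-e_\lambda$ and $1-e'_\lambda$ be the probabilities of the most likely values of $X$ and $Y$. The second most likely values have probabilities at least $e_\lambda/m$ and $e'_\lambda/m$. Applying the rectangle property to these four values gives $\E[e_\Lambda e'_\Lambda]\le m^2\varepsilon_N$, and hence
\[
\E\min\{e_\Lambda,e'_\Lambda\}\le m\sqrt{\varepsilon_N}.
\]
For each $\lambda$, replace the more predictable setting by its most likely value. This gives a one-sided monitor within distance $m\sqrt{\varepsilon_N}$ of $q$. If $q$ is not one-sided, compactness makes this impossible for large $N$.
\end{proof}

\begin{cor}
Let $R=(R_0,R_1)$ be uniform on $[m]^2$. Let $X$ and $Y$ be independent noisy copies of $R_0$ and $R_1$, each correct with probability $\kappa\ge1/m$ and otherwise uniform on the wrong values. Some quantum experiment over this monitor is nonclassical if and only if $\kappa>1/\sqrt m$. For binary settings with visibility $v=2\kappa-1$, the exact threshold is $v=\sqrt2-1$.
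\end{cor}

\begin{proof}
A setting fixed by $\Lambda$ is correct with probability $1/m$, because $R$ is uniform and independent of $\Lambda$. A one-sided monitor therefore has $\kappa^2\le1/m$.

For the converse, let $U_1=R_0$ be uniform, let $U_2$ be a random function $\psi$, and put $R_1=\psi(R_0)$. The function $\psi$ is either a uniformly random constant or a uniformly random permutation. The source $\Lambda$ either fixes a uniform $Y$, and then $X=R_0$, or fixes a uniform $X$, and then $Y=\psi(X)$.

There are three cases: $Y$ is fixed, $X$ is fixed and $\psi$ is constant, or $X$ is fixed and $\psi$ is a permutation. Their probabilities can be chosen freely. In each case both settings are correct with probability $1/m$. The remaining probability goes, respectively, to only $X$ being correct, only $Y$ being correct, and neither being correct. The model is invariant under separate relabellings of $(X,R_0)$ and $(Y,R_1)$, so these four probabilities determine its distribution. It can therefore reproduce the monitor with $\kappa^2=1/m$. Smaller values of $\kappa$ are reached by letting the auxiliary observer add noise. Theorem~\ref{thm:single} completes the proof.
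\end{proof}

\section{Extension to arbitrary causal networks}\label{sec:networks}

Reference~\cite{Chaves} also uses monitors to remove the inputs from other networks, turning chains into cycles. We now show that weak monitors do this for every network, even if the devices that tamper with the settings are quantum.

Let $n$ parties share a finite-dimensional state $\rho$, for instance the product of the sources of a network. Let $P(a|s)$ be an $n$-party box in which each party has either an input in $[\ell]$ or no input. Connect each party that has an input to an auxiliary observer by a new source $\sigma_i$. For a monitor $q$ and functions $f_j:[m]^k\to[\ell]$, consider the distribution
\begin{equation}\label{eq:netexp}
q^{\otimes k}(x,r)\prod_{j=1}^NP\big(a_{1j},\dots,a_{nj}\,\big|\,f_j(x_1),\dots,f_j(x_n)\big),
\end{equation}
where the settings of parties without inputs are omitted.

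\begin{thm}\label{thm:network}
Suppose that $I(X_i:R)>0$ for every party with an input. For every $\varepsilon>0$ there are $k$, $N$ and $f_1,\dots,f_N$ with the following property. If local measurements without inputs on $\rho\otimes\bigotimes_i\sigma_i$ produce the distribution \eqref{eq:netexp}, then local measurements on $\rho$ alone, with freely chosen inputs, produce a box whose entries are within $\varepsilon$ of those of $P$.
\end{thm}

The proof is in Appendix~\ref{app:network}. Since $\rho$ is unchanged, every closed constraint on the boxes obtainable from $\rho$ carries over to the monitored experiment. In particular, Tsirelson's bound for $P$ is recovered in the limit, although a single monitored CHSH test can exceed it \cite{Moreno}.

Classical sources can be taken to have finite alphabets, and the classical boxes of a network form a closed set \cite{Rosset}. Taking $\rho$ diagonal, we conclude that any nonclassical box of any network gives a nonclassical distribution without inputs in the monitored network. Applied to quantum violations of chain inequalities \cite{Branciard,Mukherjee}, this gives the nonclassicality of cyclic networks found in Ref.~\cite{Chaves}, with perfect monitors replaced by arbitrarily weak ones.

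\section{Discussion}\label{sec:discussion}

The ability of a network to certify freedom of choice is a property of its monitor alone. The quantity $\Phi(q)$ gives it up to a constant, and $C(q)$ and $W(q)$ give it exactly in the limit of many samples. The strength of the Bell violation affects only the number of boxes and the additive constant. A barely nonlocal quantum box reaches the same rates as any post-quantum one.

Some assumption about the sources remains unavoidable, since Lemma~\ref{lem:sim} explains every experiment at a finite cost. Theorem~\ref{thm:capacity} identifies the weakest bound on the rate of source dependence that suffices. It thereby answers the question of Ref.~\cite{Chaves} about the best attainable bounds, when the experiment may be chosen freely, and it provides the mutual-information treatment of correlated sources proposed in Ref.~\cite{Supic}.

The results have limits. The codes of Lemma~\ref{lem:code} are not explicit, and the constants are large. Our statements concern the distribution of one run, and we have not analysed how many runs are needed to estimate it. As in other tests of networks without inputs, the runs must be assumed independent and identically distributed \cite{memory}.

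Two problems stand out. One is to find short explicit codes suitable for experiments. The other is to determine the capacity when correlated \emph{quantum} sources try to imitate a post-quantum box or to predict the outcomes. Theorem~\ref{thm:network} treats quantum models only when the auxiliary sources are independent.

\appendix

\section{Existence of the code}\label{app:code}

We prove Lemma~\ref{lem:code}. Set
\[
\Delta=\Big\lceil\frac{\ell}{2\delta^2}\Big\rceil,\qquad
K=\Big\lceil\frac{\ln\ell}{\delta^2}\Big\rceil,\qquad
\gamma=8K\Delta,\qquad
N_0=\max\Big\{\frac{\ell^2}{2\delta^4},\frac{\Delta+4}{\delta^2}\Big\}.
\]
Since $\ell\ge2$ and $\delta\le1/6$, we have $\Delta\ge4$. Choose all the values $f_j(x)$ and $g_j(y)$ independently and uniformly.

\emph{Step 1: the code is balanced on small sets.} Call $g$ \emph{good} if, for all $y\ne y'$, the fraction of indices $j$ with $g_j(y)=g_j(y')$ is at most $(1+2\delta^2)/\ell$. Define good $f$ likewise. By Hoeffding's inequality, a given pair violates the condition with probability at most $\exp(-8N\delta^4/\ell^2)\le m^{-4}$. So $f$ and $g$ are both good except with probability at most $m^{-2}\le1/4$.

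Let $g$ be good and let $\Gamma\subseteq[m]$ have $\Delta$ elements. Let $\pi_j$ be the distribution of $g_j(y)$ for uniform $y\in\Gamma$, and let $\epsilon_j(\Gamma)$ be its distance from uniform. By Cauchy--Schwarz, $4\epsilon_j(\Gamma)^2\le\ell\sum_t\pi_j(t)^2-1$. The average of the right side over $j$ is at most $\ell/\Delta+2\delta^2\le4\delta^2$. Hence
\begin{equation}\label{eq:balanced}
\frac1N\sum_j\epsilon_j(\Gamma)\le\delta .
\end{equation}

\emph{Step 2: no lopsided configuration can pass.} A \emph{configuration} consists of a nonempty set $S$ of Alice's settings and, for each $x\in S$, a set $\Gamma(x)$ of $\Delta$ of Bob's settings, such that $T=\bigcup_x\Gamma(x)$ has at most $|S|/K$ elements. It is \emph{passable} if some deterministic local strategy passes on all pairs $(x,y)$ with $x\in S$ and $y\in\Gamma(x)$.

Fix a good $g$, a configuration, and Bob's table $b$ on $T$. Define
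\[
z_{x,j}(s)=\max_{a\in[\ell]}\frac1\Delta\sum_{y\in\Gamma(x)}V\big(a,b_j(y),s,g_j(y)\big)\in\Big[-\frac12,\frac12\Big].
\]
These functions do not depend on $f$. The average of $z_{x,j}(s)$ over $s$ is the expected value of $V$ for a local strategy in a single Bell test. In that strategy Alice gives the maximizing answer, and Bob, on input $t$, answers $b_j(y)$ for a uniform $y\in\Gamma(x)$ with $g_j(y)=t$, or arbitrarily if there is no such $y$. Alice's input is uniform, and Bob's is independent of it and within distance $\epsilon_j(\Gamma(x))$ of uniform. Equation~\eqref{eq:Vc} therefore gives
\[
\frac1\ell\sum_sz_{x,j}(s)\le-3\delta+\epsilon_j(\Gamma(x)).
\]

The $N|S|$ variables $z_{x,j}(f_j(x))$ are independent, and by Eq.~\eqref{eq:balanced} their average has mean at most $-2\delta$. If some table of Alice passes against $b$ on the whole configuration, then this average is at least $-\delta$. By Hoeffding's inequality, that has probability at most $\exp(-2\delta^2N|S|)$.

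There are $\ell^{N|T|}\le\exp(\delta^2N|S|)$ tables $b$ on $T$, and at most $m^{(\Delta+1)\sigma}$ configurations with $|S|=\sigma$. The probability that $g$ is good and some configuration is passable is thus at most
\[
\sum_{\sigma\ge1}\big(m^{\Delta+1}e^{-\delta^2N}\big)^\sigma\le\sum_{\sigma\ge1}m^{-3\sigma}\le\frac17 .
\]
The same holds with the parties exchanged. Since $1/4+2/7<1$, there is a code with no passable configuration in either direction. Fix such a code.

\emph{Step 3: a dense graph contains a configuration.} We use subsampling, as in the analysis of dense games \cite{AIM}. Suppose that $v$ vertices of a passing graph span more than $\gamma v$ edges. Repeatedly deleting vertices of degree at most $\gamma$ leaves a nonempty subgraph of minimum degree greater than $\gamma$. Let its sides be $S_0$ and $T_0$. Exchanging the parties if necessary, assume that $|S_0|\ge|T_0|$.

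Form $T'$ by keeping each vertex of $T_0$ independently with probability $1/(4K)$. Let $S$ consist of the vertices of $S_0$ with at least $\Delta$ neighbours in $T'$. Among any $\gamma$ neighbours of a vertex of $S_0$, the number kept has mean $2\Delta$ and variance at most $2\Delta$. By Chebyshev's inequality, that vertex belongs to $S$ with probability at least $1-2/\Delta\ge1/2$. Consequently
\[
\E\big[|S|-K|T'|\big]\ge|S_0|/2-|T_0|/4>0 .
\]
For some choice of $T'$ we have $|S|>K|T'|$. Selecting $\Delta$ neighbours in $T'$ for each $x\in S$ gives a passable configuration, which is a contradiction.\hfill$\square$

\section{The size of a common cause}\label{app:wyner}

We prove the statements of Theorem~\ref{thm:capacity} about $\W_\varepsilon$.

\emph{Upper bound.} We use the achievability part of Wyner's theorem \cite{Wyner,Cuff}: for every rate $\beta>C_{\rm W}(S;R)$, the distribution of $k$ independent samples of $(S,R)$ is within distance $o(1)$ of a mixture of at most $2^{k\beta}$ distributions under each of which the two strings are independent.

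Apply this with $S=X_{-i}$. In each component of the mixture, let $\Lambda$ sample $x_{-i}$ and then $a_{-i}$ from $Q(a_{-i}|x_{-i})$, and let $U_i$ sample $r$. Party $i$ sees both sources and samples $\alpha_i$ from its conditional distribution in the experiment, or arbitrarily where that is undefined. Each component is classical, and the mixture is within distance $o(1)$ of the experiment. This holds for every no-signalling $Q$ and every $i$.

\emph{Lower bound.} Let $p$ be a mixture of $|G|$ classical distributions within distance $\varepsilon$ of $p_k$. Realize it by a model in which every source contains the label $G$. Then $\TC(U|\Lambda)=0$ and $I(\Lambda:R|G)=0$.

As in Proposition~\ref{prop:ineq}, introduce an event $F$ with $\Pr(\alpha,r,F)=\ind_{\Pass}\min\{p,p_k\}(\alpha,r)$. Its probability is at least $1-\varepsilon-o(1)$. Lemma~\ref{lem:knowledge} gives
\[
I(Z:R|G)\le I(\Lambda:R|G)+H(Z|\Lambda)\le c_0 .
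\]
For large $k$ there is an $i$ such that $F_i=F\cap\{J=i\}$ has probability at least $\theta=(1-\varepsilon)/(2n)$.

From now on condition on $F_i$. Such a change of measure is a standard route to strong converses \cite{Tyagi}. Write $S=(S_1,\dots,S_k)$ for the $k$ samples of $X_{-i}$, and $R=(R_1,\dots,R_k)$. Let $q_i$ be the marginal of $q$ on $(x_{-i},r)$. The event $F_i$ is determined by $Z$, and on this event $Z$ determines $S$. The conditioned variables therefore satisfy
\begin{equation}\label{eq:conditioned}
I(S:R|G)\le c_0/\theta,\qquad \Pr(s,r)\le q_i^{\otimes k}(s,r)/\theta .
\end{equation}

By the second bound and the law of large numbers, the expected empirical distribution $\bar q$ of the pairs $(S_t,R_t)$ tends to $q_i$. Its support is contained in that of $q_i$. The same bound gives
\[
H(S,R)\ge\log\theta-k\sum_{s,r}\bar q(s,r)\log q_i(s,r)=kH(q_i)-o(k).
\]
Put $\Omega_t=(G,S_1,R_1,\dots,S_{t-1},R_{t-1})$. The chain rule, and the fact that conditioning does not increase entropy, yield
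\begin{align*}
\sum_tH(S_t,R_t|\Omega_t)&=H(S,R|G)\ge kH(q_i)-\log|G|-o(k),\\
\sum_tI(S_t:R_t|\Omega_t)&\le H(S|G)+H(R|G)-H(S,R|G)\le c_0/\theta .
\end{align*}

For uniform $t$, the conditional distribution of $(S_t,R_t)$ given $\Omega_t$ is a random point of a fixed simplex. Let $\beta$ be the lower limit of $k^{-1}\log|G|$. Pass to a subsequence along which this limit is attained, $i$ is constant, and the law of the random point converges weakly. Entropy and mutual information are continuous on the simplex. The limiting law therefore has barycentre $q_i$, is supported on product distributions, and has mean entropy at least $H(q_i)-\beta$. By Carath\'eodory's theorem it can be replaced by a finitely supported law with the same three properties.

That law defines a variable $\Omega$ given which $X_{-i}$ and $R$ are independent, with $I(X_{-i},R:\Omega)\le\beta$. Hence $\beta\ge W(q)$.\hfill$\square$

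\section{Recovering free inputs}\label{app:network}

We prove Theorem~\ref{thm:network}. The monitor supplies a min-entropy bound against all other systems. The rest follows the hashing approach of Ref.~\cite{CSW} and the usual proof of the quantum leftover hash lemma \cite{Renner,Tomamichel}.

Fix $\eta>0$. Choose $f_1,\dots,f_N$ so that any two distinct strings collide for at most a fraction $(1+\eta)/\ell$ of the indices. As in Step~1 of Appendix~\ref{app:code}, random functions achieve this with $N=O(k/\eta^2)$. Let $|\Psi\rangle$ purify $\rho$. When $R$ is ignored, the source $\sigma_i$ can be absorbed into the measurement of party $i$, which becomes a POVM on its share of $|\Psi\rangle$.

\emph{Step 1: the settings have high min-entropy.} Fix a party $i$ with an input, and abbreviate the distribution of its setting and $R$, both strings of length $k$, by $q(x,r)$. Let $\omega$ be the reduced state of $|\Psi\rangle$ on everything except party $i$. Let $\omega_{x,r}$ be the unnormalized state of those systems after party $i$ and the auxiliary observer have obtained $x$ and $r$, before anyone else measures. Its trace is $q(x,r)$. The auxiliary observer acts only on the new sources, so $\sum_x\omega_{x,r}=q(r)\,\omega$.

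Put $\xi=2^{-kI(X_i:R)/2}$, where the mutual information is that of one sample. Let $\tau_x$ be the sum of $\omega_{x,r}$ over those $r$ with $q(r)\le\xi\,q(r|x)$. Since $\omega_{x,r}\le q(r)\,\omega$,
\[
\tau_x\le\xi\,\omega,\qquad \tau\coloneqq\sum_x\tau_x\le\omega .
\]
By the law of large numbers, $\zeta\coloneqq1-\tr\tau$ tends to zero as $k\to\infty$. Both $\xi$ and $\zeta$ depend only on the monitor and on $k$.

\emph{Step 2: most hashes are nearly free.} Let $\omega^j_s$ and $\tau^j_s$ be the sums of $\sum_r\omega_{x,r}$ and of $\tau_x$, respectively, over the strings with $f_j(x)=s$. For Hermitian operators on the support of $\omega$, define $\langle A,B\rangle=\tr(\omega^{-1/2}A\,\omega^{-1/2}B)$. This inner product is nonnegative on pairs of positive operators, and H\"older's inequality gives $\|A\|_1^2\le\langle A,A\rangle$. By the collision bound,
\[
\frac1N\sum_{j,s}\Big\langle\tau^j_s-\frac\tau\ell,\;\tau^j_s-\frac\tau\ell\Big\rangle
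\le\sum_x\langle\tau_x,\tau_x\rangle+\frac\eta\ell\langle\tau,\tau\rangle\le\xi+\frac\eta\ell .
\]
Set $e_{ij}=\sum_s\|\omega^j_s-\omega/\ell\|_1$. The Cauchy--Schwarz and triangle inequalities give
\[
\frac1N\sum_je_{ij}\le2\zeta+\sqrt{\ell\xi+\eta}.
\]
For small $\eta$ and large $k$, chosen independently of the states and measurements, there is therefore an index $j$ with $e\coloneqq\sum_i\sqrt{e_{ij}}\le\varepsilon/(2\ell^n)$. Fix this $j$.

\emph{Step 3: nearly free inputs can be made free.} Let $M_{s,a}$ be the POVM of party $i$ coarse-grained to $s=f_j(x)$ and $a=a_{ij}$. The vector $|\Psi_s\rangle=\sum_a\sqrt{M_{s,a}}\,|\Psi\rangle|a\rangle$ purifies $\omega^j_s$, and $|\Psi\rangle/\sqrt\ell$ purifies $\omega/\ell$. By Uhlmann's theorem and the Powers--St\o rmer inequality, there is an isometry $O_s$, from the share of party $i$ to that share together with the outcome register, such that
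\[
\big\|\,|\Psi_s\rangle-O_s|\Psi\rangle/\sqrt\ell\,\big\|^2\le\|\omega^j_s-\omega/\ell\|_1 .
\]
The local isometries
\[
T_i=\sum_{s,a}\sqrt{M_{s,a}}\otimes|a\rangle|s\rangle,\qquad
T'_i=\ell^{-1/2}\sum_sO_s\otimes|s\rangle
\]
thus satisfy $\|(T_i-T_i')|\Psi\rangle\|\le\sqrt{e_{ij}}$. For a party without an input, omit $s$ and put $T'_i=T_i$. Replacing the isometries one at a time shows that $\bigotimes_iT_i|\Psi\rangle$ and $\bigotimes_iT'_i|\Psi\rangle$ differ by at most $e$ in norm.

Reading the registers of the first vector gives $\pi(s)P(a|s)$ for some distribution $\pi$. Reading those of the second gives $\pi_0(s)P'(a|s)$, where $\pi_0$ is uniform and $P'$ is the box in which each party applies its $O_s$ to $\rho$ and reads the outcome. These two distributions are within distance $e$, and hence so are $\pi$ and $\pi_0$. It follows that $\pi_0P$ and $\pi_0P'$ are within distance $2e$. Therefore $|P(a|s)-P'(a|s)|\le2\ell^ne\le\varepsilon$.\hfill$\square$

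\end{document}
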